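# Short-time optimal damping for weakly degenerate wave equations: a torsion profile and a threshold for oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among dampings $0<H\le V\le K$ of prescribed mean, we study those that minimize the norm of the wave semigroup at a time $T\to0$, and those that maximize the decay rate with a prefactor $C_0\downarrow1$. The equation is classical or weakly degenerate, on a bounded $C^2$ domain of any dimension. In both problems the optimizers converge weak-star to a continuous profile $V_*$, which solves a torsion equation in the zone where it passes from $H$ to $K$. Let $L$ be the length of the longest ray segment in the closed zone. If $LH<2\sqrt3\,\pi\,(7K/H-6)^{-3/2}$, the convergence is strong and eventually no optimizer is bang-bang. In dimension one the last conclusion needs no condition. If the integral of $V_*$ over a ray segment in the open zone exceeds $2\sqrt3\,\pi$, the finite-time optimizers oscillate at wavelengths proportional to $T$ and do not converge strongly. The constant $2\sqrt3\,\pi$ is optimal in both criteria.

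**Keywords:** Degenerate wave equation; Optimal damping; Bang-bang property; Torsion function; Oscillations

**AMS subject classifications (2020):** 35L05, 35L80, 49K20, 49K30, 93D23.

## 1 Introduction

Let $\Omega\subset\{x_N>0\}\subset\mathbb R^N$ be a bounded $C^2$ domain, whose boundary may meet $\{x_N=0\}$. We are concerned with the equation
$$\varphi_{tt}+\mathcal A\varphi+V(x)\varphi_t=0\ \text{ in }\Omega,\qquad \varphi=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $\mathcal A=-\operatorname{div}(A\nabla\,\cdot\,)$, $A=\operatorname{diag}(1,\dots,1,x_N^\alpha)$ and $0\le\alpha<1$. For given $0<H<\beta<K$, the damping ranges over
$$\mathcal S=\Big\{V\in L^\infty(\Omega):H\le V\le K,\ \int_\Omega V\,dx=\beta|\Omega|\Big\}.$$
It is called *bang-bang* if $V\in\{H,K\}$ almost everywhere. Let $S_V(t)$ be the semigroup of (1.1) on the energy space. Gu, Yang, Sun and Zhou [7] posed the problems
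$$\text{minimize }\|S_V(T)\|\text{ over }\mathcal S\qquad(T>0\text{ fixed}),\tag{1.2}$$
$$\text{maximize }\omega(V)=\sup\{\omega:\|S_V(t)\|\le C_0e^{-\omega t}\text{ for all }t\ge0\}\text{ over }\mathcal S\qquad(C_0>1\text{ fixed}).\tag{1.3}$$
Note that $\omega=\inf_{T>0}\omega_T$, where $\omega_T(V)=T^{-1}\log(C_0/\|S_V(T)\|)$. Both problems have solutions, because $V\mapsto\|S_V(T)\|$ is weak-star lower semicontinuous [7, Lemma 4.6].

We ask what the best damping looks like when it has to act at once, that is, when $T\to0$ or $C_0\downarrow1$.

Earlier design problems for waves concern the asymptotic decay rate [3, 5, 8], fixed initial data [12], or randomized observability constants [13]. Relaxed designs are familiar there, but these criteria do not measure the worst transient. For dissipative matrices, Achleitner, Arnold and Carlen [1, Theorem 2.7] found the leading short-time term of the propagator norm; see [2] for Hilbert spaces. Applied formally to (1.1), their formula predicts $1-\|S_V(T)\|\sim\mu(V)T^3/12$, where
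$$\mu(V)=\min_{0\ne v\in D(\mathcal A)}\frac{\int_\Omega V|\mathcal Av|^2dx}{\int_\Omega\nabla v\cdot A\nabla v\,dx}.\tag{1.4}$$
Maximizing $\mu$ is an extremal eigenvalue problem of the kind treated in [4]. Trélat and Zuazua [15] recently obtained two-term small-time expansions for worst-case actuator design, for matrices and Galerkin truncations. For the full equation (1.1), the damping can also vary on the scale $T$, which no fixed truncation detects.

We prove three theorems.

* **Theorem 3.2.** The solutions of both problems converge weak-star to the unique maximizer $V_*$ of $\mu$. It has the form $V_*=\min(K,\max(H,u))$, and $\mathcal AV_*$ is a positive constant on $Z_0=\{H<u<K\}$.
* **Theorem 4.4.** Let $L$ be the length of the longest ray segment in $Z=\{H\le u\le K\}$. If $LH<2\sqrt3\,\pi(7K/H-6)^{-3/2}$, the convergence is strong. Under this condition, or if $N=1$, no solution is bang-bang once $T$ or $C_0-1$ is small.
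* **Theorem 4.5.** If $\int_\gamma V_*>2\sqrt3\,\pi$ for a ray segment $\gamma\subset Z_0$, the solutions of (1.2) oscillate at frequencies $2\xi/T$ with $\tan\xi=\xi$.

To our knowledge these results are new even for $\alpha=0$. The conclusion of [7] asks whether infinite-horizon optimizers are bang-bang, and Theorem 4.4 shows that in general they are not. It also disproves the assertion of [7, Remark 4.10] that (1.2) has a bang-bang solution whenever the norm is attained by regular data. The rearrangement used there preserves only the linearized cost. By Theorem 3.2, $\omega$ depends on $C_0$, so it cannot be identified with the asymptotic rate as in [7, Lemma 4.1].

Two of our tools have precedents. The symmetry used in Section 2.3 is classical [16]. Testing optimality with rapidly oscillating perturbations is the method of [10, 11] for elliptic and parabolic problems; here the frequency must be tuned to the horizon.

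Section 2 constructs $V_*$ and the worst initial data. Section 3 treats the weak limit, and Section 4 the fine structure of the optimizers.

## 2 Preliminaries

### 2.1 Energy spaces and flat coordinates

Put $a(v,w)=\int_\Omega\nabla v\cdot A\nabla w$ and $|\nabla v|_A^2=\nabla v\cdot A\nabla v$. For bilinear forms we abbreviate $a(v)=a(v,v)$. Let $H^1$ be the weighted space $\{v\in L^2:a(v)<\infty\}$, and $H_0^1$ the closure of $C_c^\infty(\Omega)$ in it. By [7, Section 2], $a^{1/2}$ is an equivalent norm on $H^1_0$, and $\mathcal A$ is positive and self-adjoint with compact resolvent. The energy space is $\mathcal H=H_0^1\times L^2$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\iint=\int_0^1\!\int_\Omega dx\,ds$. Error terms that are functions are measured in $L^2$. Constants do not depend on $V\in\mathcal S$ or on $T$. Throughout,
$$T=2\tau,\qquad\Lambda=\mathcal A^{1/2},\qquad\Xi=\tau\Lambda,\qquad\Box=\partial_t^2+\mathcal A.$$
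We often use the polarized energy identity
$$\tfrac d{dt}\big[a(v,w)+(v_t,w_t)\big]=(\Box v,w_t)+(\Box w,v_t).\tag{2.1}$$

For $\xi\ge0$ define
$$R(\xi)=\cos\xi-\frac{\sin\xi}\xi,\qquad\nu(\xi)=\int_0^1\sin^2s\xi\,ds,$$
$$m(\xi)=-\frac{R(\xi)}{\xi^2}=\int_0^1s\,\frac{\sin s\xi}{\xi}\,ds=\frac12\int_0^1(1-s^2)\cos s\xi\,ds.$$
Then $\frac14\min(\xi,1)^2\le\nu(\xi)\le\min(\xi,1)^2$. The zeros of $m$ are the positive roots $\xi_1=4.49\ldots<\xi_2<\cdots$ of $\tan\xi=\xi$. They are more than $\pi$ apart, and
$$R'(\xi_j)=-\sin\xi_j,\qquad2\nu(\xi_j)=\sin^2\xi_j.\tag{2.2}$$
The function $\zeta(s,\xi)=-\int_s^1r\cos((s-r)\xi)\,dr$ satisfies
$$\zeta_{ss}+\xi^2\zeta=1,\quad\zeta(1,\xi)=0,\quad\zeta_s(1,\xi)=1,\quad\zeta_s(0,\xi)=R(\xi),\quad\int_0^1\zeta\,ds=-m(\xi).\tag{2.3}$$
Both $(1+\xi)\zeta$ and $\zeta_s$ are bounded for $0\le s\le1$.

Let $X=(x_1,\dots,x_{N-1},\frac2{2-\alpha}x_N^{1-\alpha/2})$. The map $\mathcal Uv=x_N^{\alpha/4}v$ is unitary from $L^2(dx)$ to $L^2(dX)$. It transforms $\mathcal A$ into $-\Delta_X+U_0$, with $U_0$ smooth on $\{X_N>0\}$. In these coordinates rays are straight lines and waves have unit speed. *Segments, lengths and distances always refer to $X$.* We set $\Xi_0=\tau(-\Delta_X)^{1/2}$ on $L^2(\mathbb R^N)$.

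**Lemma 2.1.** *Let $Z\subset\Omega$ be compact, let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ near $Z$, and put $w^\flat=\mathcal U(\chi w)$. For small $\tau$ and $0\le s\le1$,*
$$\|(\cos(s\Xi)w)^\flat-\cos(s\Xi_0)w^\flat\|\le C\tau\|w\|_{L^2(\Omega\setminus Z)}+C\tau^2\|w\|.$$

*Proof.* The function $\psi=\mathcal U\cos(t\Lambda)w$ satisfies
$$(\partial_t^2-\Delta)(\chi\psi)=-2\operatorname{div}(\psi\nabla\chi)+(\Delta\chi-U_0\chi)\psi.$$
Finite propagation speed gives $\|\psi\nabla\chi\|\le C\|w\|_{L^2(\Omega\setminus Z)}$ for $|t|\le\tau$. Apply Duhamel's formula in $\mathbb R^N$. ∎

### 2.2 A spectral problem

**Proposition 2.2.** *The functional $\mu$ has a unique maximizer $V_*$ in $\mathcal S$. Put $\mu_*=\mu(V_*)$. There is $u\in D(\mathcal A)\cap C^2(\Omega)\cap C(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, such that*
$$V_*=\min(K,\max(H,u)),\qquad\mathcal Au=\mu_*f,\qquad f:=u/V_*.\tag{2.4}$$
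*The set $Z=\{H\le u\le K\}$ is a compact subset of $\Omega$. The set $Z_0=\{H<u<K\}$ is nonempty, and $\mathcal AV_*=\mu_*$ there.*

*Proof.* *Step 1.* Minimizers in (1.4) satisfy $V\mathcal Av=\mu v$. Thus $\mu(V)$ is the first eigenvalue of $\mathcal Av=\mu v/V$, which is simple and has a positive eigenfunction. Being an infimum of weak-star continuous functions, $\mu$ has a maximizer $V_*$. Let $v>0$ be its eigenfunction.

Differentiating the simple eigenvalue gives $\int(W-V_*)(\mathcal Av)^2\le0$ for all $W\in\mathcal S$. By the bathtub principle [9, Theorem 1.14], there is $c>0$ such that $V_*=K$ where $\mathcal Av>c$ and $V_*=H$ where $\mathcal Av<c$. Scale $v$ so that $c=1$. Then $u=\mu_*v$ satisfies (2.4), with $f=\mathcal Av$.

If $W$ is any maximizer, then $\mu_*\le\int Wf^2/a(v)\le\mu_*$. So $v$ minimizes (1.4) for $W$, which gives $Wf=u$ and $W=V_*$.

*Step 2.* Since $x_N^{-\alpha}$ is integrable, $\sup_{x_N}\|w(\cdot,x_N)\|_{L^2}^2\le Ca(w)$ on $H^1_0$. Sobolev's inequality in the other variables gives $\int\|w(\cdot,x_N)\|_{L^p}^2dx_N\le Ca(w)$ for some $p>2$. Hence $H_0^1\subset L^{4-4/p}$, and Moser iteration shows that $u$ is bounded.

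Let $d=\sup_\Omega x_N$. Comparison with $\int_0^{x_N}(d-t)t^{-\alpha}dt$, whose image under $\mathcal A$ is $1$, gives $u\le Cx_N^{1-\alpha}$. The remaining regularity is standard elliptic theory in $\{x_N>0\}$ [6]. Finally, $V_*$ is continuous and has mean $\beta\in(H,K)$, so $Z_0\ne\emptyset$. ∎

Set $v_*=u/\mu_*$ and $a_*=a(v_*)$, so that $\mathcal Av_*=f$. We have $f\in H_0^1$ and $f=1$ on $Z$. Since $V_*\nabla f=\nabla u$ off $Z$,
$$\int_\Omega V_*|\nabla f|_A^2=a(u,f)=\mu_*\|f\|^2.\tag{2.5}$$
As $f\in D(\Lambda)$, dominated convergence shows that, uniformly for $s\in[0,1]$,
$$(\cos s\Xi-1)f,\quad(\sin s\Xi-s\Xi)f,\quad(\Xi^{-1}\sin s\Xi-s)f\quad\text{are }o(\tau).\tag{2.6}$$

### 2.3 Semigroup and worst initial data

Write $S_V(t)=e^{-t\mathfrak A}$, where $\mathfrak A$ is a skew-adjoint operator plus $B=\operatorname{diag}(0,V)$, with domain $D(\mathcal A)\times H_0^1$. This is a group, and $S_V(t)-S_0(t)=O(|t|)$. With $J=\operatorname{diag}(1,-1)$ we have $S_V(t)^*=JS_V(t)J$. Hence $M=JS_V(T)$ is self-adjoint. Put
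$$\sigma=\|M\|=\|S_V(T)\|,\qquad\kappa=\frac{1-\sigma}{1+\sigma},\qquad k=k_\tau(V)=\frac{\kappa}{\tau^3}.$$
Problem (1.2) amounts to maximizing $k$. The next result proves, for short times, the attainability assumed in [7].

**Proposition 2.3.** *There is $T_0>0$ such that the following holds for $T\le T_0$ and $V\in\mathcal S$.*

1. *$1-\sigma\asymp\tau^3$, $M+\sigma\ge c\tau$, and $\sigma$ is an eigenvalue of $M$.*
2. *If $M\Phi=\sigma\Phi$, then $\Phi\in D(\mathfrak A)$ and $\mathfrak A\Phi=2\sigma(M+\sigma)^{-1}B\Phi$.*
3. *Let $T_j\to T$ in $(0,T_0]$ and $V_j\to V$ in $L^\infty$. Then $\sigma_j\to\sigma$. Any corresponding unit eigenvectors have a subsequence converging in $D(\mathfrak A)$ to an eigenvector for $\sigma$.*

*Proof.* *Step 1.* Let $\varphi$ solve (1.1) on $[-\tau,\tau]$, with state $\Phi$ at time $-\tau$ and $\Psi=(v_0,v_1)$ at time $0$. Let $\psi$ be the undamped solution with state $\Psi$ at time $0$. In the norm of $L^2(-\tau,\tau;L^2)$, Duhamel's formula gives $\|\varphi_t-\psi_t\|\le K\tau\|\varphi_t\|$. The even and odd parts of $\psi_t$ are orthogonal, so
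$$\langle(1-M^2)\Phi,\Phi\rangle=2\int_{-\tau}^\tau\!\int_\Omega V\varphi_t^2\asymp\tau\big(\|\min(\Xi,1)\Lambda v_0\|^2+\|v_1\|^2\big).\tag{2.7}$$
Thus $1-\sigma\asymp\tau^3$, while $1-M^2\ge c\tau$ on a subspace of finite codimension. Therefore $\sigma^2$ is an eigenvalue of $M^2$.

Suppose a unit vector $\Phi$ lies in the spectral subspace of $M$ for $[-1,-1+\epsilon\tau]$. Then (2.7) gives $\|v_1\|^2\le C\epsilon$. The relation $M\Phi+\Phi=S_0(-\tau)(J\Psi+\Psi)+O(\tau)$ gives $a(v_0)=O(\tau^2)$. For small $\epsilon$ and $\tau$ this contradicts $\|\Psi\|=1+O(\tau)$. Assertion 1 follows.

*Step 2.* Let $D_h=(S_V(-h)-S_V(h))/2h$. Since $MD_h=D_h^*M$,
$$(M+\sigma)D_h\Phi=\sigma(D_h+D_h^*)\Phi.$$
The undamped parts cancel in $D_h+D_h^*$, and Duhamel's formula shows that this operator tends strongly to $2B$ as $h\to0$. So $D_h\Phi$ converges. Pairing with $D(\mathfrak A^*)$ proves assertion 2.

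*Step 3.* By assertion 2, the eigenvectors are bounded in $D(\mathfrak A)$, hence precompact in $\mathcal H$. Since $M_j\to M$ strongly, every limit point of $\sigma_j$ is at least $\sigma$ and is an eigenvalue of $M$. So it equals $\sigma$. The formula in assertion 2 then gives convergence in $D(\mathfrak A)$. ∎

An *extremal solution* is a solution $\varphi$ on $[-\tau,\tau]$ whose initial state satisfies $M\Phi=\sigma\Phi$, normalized so that $v_0=\varphi(0)$ has $a(v_0)=a_*$. By (2.7) this normalization is possible and $\|\Phi\|\asymp1$. The even and odd parts $\varphi^\pm$ in time, with states $\Phi^\pm$, satisfy
$$\Box\varphi^\pm=-V\varphi_t^\mp,\qquad\varphi^+_t(0)=\varphi^-(0)=0,\qquad\Phi^-(\tau)=-\kappa\,\Phi^+(\tau).\tag{2.8}$$
For $0\le s\le1$ and $v,w\in D(\mathcal A)$ put
$$P(s)=-\frac{\varphi^+_t(\tau s)}\tau,\quad\rho(s)=\frac{\varphi_t^-(\tau s)}{\tau^2},\quad P_v(s)=\frac{\sin s\Xi}{\Xi}\mathcal Av,\quad q_V(v,w)=\iint VP_vP_w.$$
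Observe that
$$q_V(v)\asymp\|\min(\Lambda,\tau^{-1})\Lambda v\|^2\ge c\,a(v).\tag{2.9}$$

**Lemma 2.4.** *For $T\le T_0$, the form $\mathcal B=q_V-k\,a$ is nonnegative. Every extremal solution satisfies $\iint P^2\le C$ and, uniformly in $s$,*
$$P=P_{v_0}+O(\tau^2),\qquad\rho(s)=-\int_s^1\cos((s-r)\Xi)\,VP(r)\,dr+O(\tau).\tag{2.10}$$
*Moreover, for all $v\in D(\mathcal A)$,*
$$|\mathcal B(v_0,v)|\le C\tau^2q_V(v)^{1/2},\qquad\mathcal B(v_0)=\tau^2\iint V\rho^2+O(\tau^3).\tag{2.11}$$

*Proof.* *Step 1.* Let $E_v(t)$ be the state of $\cos(t\Lambda)v$, and $E=E_v(-\tau)$. Since $E_v(\tau)=JE$, Duhamel's formula gives
$$(1-M)E=\int_{-\tau}^\tau JS_V(\tau-t)BE_v(t)\,dt.$$
By the Cauchy–Schwarz inequality and the energy identity, every $\Psi\in\mathcal H$ satisfies
$$\langle(1-M)E,\Psi\rangle^2\le\tau^3q_V(v)\,\langle(1-M^2)\Psi,\Psi\rangle.$$
Take $\Psi=(1+M)^{-1}E$ and use $(1-M)(1+M)^{-1}\ge\kappa$. This gives $\mathcal B(v)\ge0$.

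*Step 2.* The equality in (2.7) bounds $\iint P^2$. Solving (2.8) for $\varphi^-$ backward from $\tau$ gives the formula for $\rho$, so $\rho$ is bounded. Hence $d=\varphi^+-\cos(t\Lambda)v_0$ has energy norm $O(\tau^3)$, and $P-P_{v_0}=-d_t/\tau=O(\tau^2)$.

Integrate (2.1) over $[0,\tau]$ for the pairs $(\varphi^-,\cos(t\Lambda)v)$ and $(\varphi^-,d)$. We obtain
$$\iint VPP_v=k\,a(v_0,v)+O(\tau^3)a(v)^{1/2},\qquad\iint VP(P-P_{v_0})=-\tau^2\iint V\rho^2+O(\tau^3).$$
These two relations imply (2.11). ∎

## 3 Shape design at short times

From now on we work along sequences $\tau_n\to0$ and often omit the index.

**Lemma 3.1.** *If $\iint P_{v_n}^2$ is bounded, then along a subsequence $v_n\to v$ in $H^1_0$, where $v\in D(\mathcal A)$, and $P_{v_n}\rightharpoonup s\mathcal Av$ in $L^2((0,1)\times\Omega)$.*

*Proof.* By (2.9), the spectral tails of $\Lambda v_n$ are uniformly small. The other assertions follow by passing to the limit in each eigenmode. ∎

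**Theorem 3.2 (The limit profile).** *For every $V\in\mathcal S$, $\ 1-\|S_V(T)\|\sim\mu(V)T^3/12$ as $T\to0$. Moreover, as $T\to0$ and $C_0\downarrow1$,*
$$\min_{\mathcal S}\|S_V(T)\|=1-\frac{\mu_*}{12}T^3+o(T^3),\qquad\max_{\mathcal S}\omega\sim\Big(\frac{9\mu_*}{16}\Big)^{1/3}(\log C_0)^{2/3}.$$
*In these limits, all solutions of (1.2) and of (1.3) converge weak-star to $V_*$.*

*Proof.* *Step 1.* For fixed $v$ we have $P_v\to s\mathcal Av$ strongly. So $\mathcal B\ge0$ implies
$$\limsup k_{\tau_n}(V_n)\le\mu(V)/3\qquad\text{whenever }V_n\to V\text{ weak-star}.\tag{3.1}$$
For fixed $V$, (2.11) gives $ka_*=q_V(v_0)+O(\tau^2)$, and Lemma 3.1 yields $\liminf k_\tau(V)\ge\mu(V)/3$. Since $1-\sigma\sim kT^3/4$, the first claim follows.

If $V_n$ solves (1.2), then $k(V_n)\ge k(V_*)\to\mu_*/3$. By (3.1), every weak-star limit point maximizes $\mu$ and so equals $V_*$. Also $k(V_n)\to\mu_*/3$.

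*Step 2.* Let $\epsilon=\log C_0$. Uniformly in $V$, we have $\omega_T\asymp\epsilon/T+T^2$ for $T\le T_0$. For $T\ge T_0$, submultiplicativity gives $\omega_T\ge c$. Hence, for small $\epsilon$,
$$\omega(V)=\min_{T\in I}\omega_T(V),\qquad I=[c\epsilon^{1/3},C\epsilon^{1/3}].\tag{3.2}$$
For $T=t\epsilon^{1/3}$ we have $\epsilon^{-2/3}\omega_T=t^{-1}+kt^2/4+o(1)$, and $\min_t(t^{-1}+\mu t^2/12)=(9\mu/16)^{1/3}$. Thus $\epsilon^{-2/3}\omega(V_*)\to(9\mu_*/16)^{1/3}$. If $V_n\to V$ weak-star, (3.1) gives $\limsup\epsilon^{-2/3}\omega(V_n)\le(9\mu(V)/16)^{1/3}$. We conclude as in Step 1. ∎

## 4 Characterizing the optimal dampings

Bang-bang functions are weak-star dense in $\mathcal S$, so Theorem 3.2 does not decide whether the optimizers are bang-bang. That depends on terms of relative order $\tau^2$.

### 4.1 Consequences of optimality

By Proposition 2.3, $P$ and $\rho$ belong to $C([0,1];H_0^1)\cap C^1([0,1];L^2)$. From (2.8),
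$$\begin{gathered}P_{ss}+\Xi^2P=\tau^2V\rho_s,\qquad\rho_{ss}+\Xi^2\rho=VP_s,\qquad P(0)=\rho_s(0)=0,\\ \rho(1)=k\tau^2P(1),\qquad\rho_s(1)=k\tau^2P_s(1)+(1-\kappa^2)VP(1).\end{gathered}\tag{4.1}$$
Put $b=P_s(0)=\mathcal Av_0+\tau^2V\rho(0)$ and $\mathcal N(w)=\sup_s(\|w\|+\|w_s\|+\|\Xi w\|)$. Energy estimates, backward for $\rho$ and forward for $P$, give for small $\tau$
$$\mathcal N(P)+\mathcal N(\rho)\le C\|b\|,\qquad\mathcal N\big(P-\Xi^{-1}\sin(s\Xi)b\big)\le C\tau^2\|b\|.\tag{4.2}$$
The next inequality expresses the fact that smoothing cannot improve an optimizer.

**Lemma 4.1.** *Let $V$ solve (1.2) with $T$ small, or (1.3) with $C_0$ near $1$. For this $T$, respectively for some $T$ in the interval (3.2), there is an extremal solution such that*
$$\iint V|\nabla P|_A^2\le k\|b\|^2+\mathcal I+C\tau^2\|b\|^2,\tag{4.3}$$
*where*
$$\mathcal I=\iint V\big[\tau^2|\nabla\rho|_A^2-2\rho_s^2+V(P\rho_s-\rho P_s)\big].$$

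*Proof.* *Step 1.* In both cases $V$ maximizes $\min_{T\in I}\omega_T$, with $I$ a single point in the first case. Call $(T,\Phi)$ *active* if $T$ attains this minimum and $\Phi$ is a unit eigenvector for $\sigma$. By Proposition 2.3, the active pairs form a compact subset of $I\times D(\mathfrak A)$.

Fix $W\in\mathcal S$, and take a pair $(T_r,\Phi_r)$ active for $V_r=V+r(W-V)$. Optimality of $V$ gives $\langle J(S_{V_r}(T_r)-S_V(T_r))\Phi_r,\Phi_r\rangle\ge0$. Divide by $r$ and let $r\downarrow0$, using Duhamel's formula and Proposition 2.3. We obtain a pair active for $V$ with $\int_{-\tau}^\tau\int_\Omega(W-V)\varphi_t(t)\varphi_t(-t)\ge0$. Equivalently,
$$\int_\Omega(V-W)\,G\ge0,\qquad G=\int_0^1(P^2-\tau^2\rho^2)\,ds.\tag{4.4}$$

*Step 2.* Define $W_\epsilon\in H^1$ by $\epsilon a(W_\epsilon,\phi)+(W_\epsilon,\phi)=(V,\phi)$ for all $\phi\in H^1$. Testing with $1$, $(W_\epsilon-K)_+$ and $(H-W_\epsilon)_+$ shows that $W_\epsilon\in\mathcal S$. Also $W_\epsilon\to V$ in $L^2$ as $\epsilon\to0$.

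For $\phi\in C_c^\infty(\Omega)$, testing with $W_\epsilon\phi^2$ gives $\int\phi^2|\nabla W_\epsilon|_A^2\le C_\epsilon a(\phi)$. So multiplication by $W_\epsilon$ is bounded on $H_0^1$. Testing with $\phi^2$ and using density, we get
$$\frac1{2\epsilon}\int(V-W_\epsilon)\phi^2=a(\phi,W_\epsilon\phi)-\int W_\epsilon|\nabla\phi|_A^2\qquad(\phi\in H_0^1).$$
Apply this to $P(s)$ and $\rho(s)$, use (4.1), and integrate by parts in $s$. The result is $\frac1{2\epsilon}\int(V-W_\epsilon)G=\int W_\epsilon\Gamma$, where
$$\begin{aligned}\Gamma={}&\tau^{-2}\Big(\int_0^1P_s^2ds-(PP_s)(1)\Big)+(\rho\rho_s)(1)\\&+\int_0^1\big[-|\nabla P|_A^2+\tau^2|\nabla\rho|_A^2-\rho_s^2+V(P\rho_s-\rho P_s)\big]ds.\end{aligned}$$
The map $(T,\Phi)\mapsto\Gamma$ is continuous from $I\times D(\mathfrak A)$ to $L^1(\Omega)$. Take $W=W_\epsilon$ in Step 1 and let $\epsilon\to0$. By compactness, some active pair satisfies $\int V\Gamma\ge0$.

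*Step 3.* By (4.1), the derivative of $(P_s,\rho_s)+(\Xi P,\Xi\rho)$ is $\int V(P_s^2+\tau^2\rho_s^2)$. Hence
$$\iint V(P_s^2+\tau^2\rho_s^2)=k\tau^2\big(\|P_s(1)\|^2+\|\Xi P(1)\|^2\big)+(1-\kappa^2)\int V(PP_s)(1).$$
Insert this in $\int V\Gamma\ge0$. By (4.1) and (4.2), the sum in parentheses is $(1+O(\tau^2))\|b\|^2$, and $\int V(\rho\rho_s)(1)=O(\tau^2\|b\|^2)$. This proves (4.3). ∎

Let $V_n$ solve (1.2) with $T_n\to0$, or (1.3) with prefactors decreasing to $1$. Choose extremal solutions as in Lemma 4.1, and put
$$y=(V_n-V_*)f,\qquad\rho_0=\tfrac12(s^2-1)u,\qquad z=\zeta(s,\Xi)y.$$
By Theorem 3.2, $y\rightharpoonup0$. On each of the sets $\{u\le H\}$ and $\{u\ge K\}$, the difference $V_n-V_*$ has a fixed sign. Therefore
$$V_n\to V_*\quad\text{and}\quad y\to0\qquad\text{in }L^2(\Omega\setminus Z_0).\tag{4.5}$$

**Lemma 4.2.** *After passing to a subsequence and changing the sign of $\varphi$ if necessary, $\|y\|$ has a limit $Y$, and*
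$$\mathcal Av_0\to f,\quad\mathcal N(P-sf)\to0,\quad\mathcal N(\rho-\rho_0-z)\to0,\quad R(\Xi)y\to0,\quad m(\Xi)y\to0.$$
*Moreover,*
$$\delta^2:=\limsup\int_0^1a(P-sf)\,ds\le\frac{7K-6H}{6H}\,Y^2.\tag{4.6}$$

*Proof.* *Step 1.* By (4.2) and (4.3), $\int_0^1a(P)\,ds\le C\|b\|^2$, and hence $\|\min(\Lambda,\tau^{-1})b\|\le C\|b\|$. Each fixed eigenmode of $b=\mathcal Av_0+O(\tau^2)$ is bounded. It follows that $b$ is bounded and precompact in $L^2$.

So we may assume $v_0\to v$ in $D(\mathcal A)$. Then $ka_*\to\frac13\int V_*(\mathcal Av)^2$ by (2.11), and (3.1) forces $v=\pm v_*$. Choose the plus sign. Now $b\to f$ and $k\to\mu_*/3$, and (4.2) gives $\mathcal N(P-sf)\to0$.

*Step 2.* Both $VP_s$ and $\rho_s(1)$ equal $u+y+o(1)$. By (2.3), (4.1) and the energy estimate, $\mathcal N(\rho-\rho_0-z)\to0$. The condition $\rho_s(0)=0$ then gives $R(\Xi)y\to0$. By (2.8),
$$\int_0^1\rho\,ds=-k\varphi^+(\tau)\to-\frac u3=\int_0^1\rho_0\,ds,$$
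so $m(\Xi)y=-\int_0^1z\,ds\to0$.

*Step 3.* Multiplying $z_{ss}+\Xi^2z=y$ by $z$ gives $\int_0^1(\|z_s\|^2-\|\Xi z\|^2)\,ds\to0$. The conserved quantity $\|z_s\|^2+\|\Xi z\|^2-2(y,z)$ equals $\|y\|^2$. Hence $\int_0^1\|z_s\|^2ds$ and $\int_0^1\|\Xi z\|^2ds$ both tend to $Y^2/2$.

By Steps 1 and 2, $\mathcal I$ equals, up to $o(1)$,
$$\iint V\Big[\tau^2|\nabla z|_A^2-2z_s^2+y(sz_s-z)-u(3sz_s+z)+\frac{1+s^2}2uy+\frac{1-3s^2}2u^2\Big].$$
The third and fourth terms contribute $o(1)$, since $\int_0^1sz_s\,ds=-\int_0^1z\,ds\to0$. The last term integrates to zero. Also $Vu=V_*u+V_*y$, so $\int Vuy=\int V_*y^2+o(1)$. Therefore
$$\limsup\mathcal I\le\Big(\frac K2-H+\frac{2K}3\Big)Y^2=\frac{7K-6H}6Y^2.$$

*Step 4.* We have $P-sf\rightharpoonup0$ in $L^2(0,1;H_0^1)$, and $\nabla f=0$ almost everywhere on $Z$. By (4.5) and (2.5),
$$\iint V|\nabla P|_A^2=\iint V|\nabla(P-sf)|_A^2+\frac{\mu_*}3\|f\|^2+o(1).$$
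Since $k\|b\|^2\to\mu_*\|f\|^2/3$, inequality (4.3) gives (4.6). ∎

### 4.2 Short segments

By Lemma 4.2, any oscillation of $V_n$ is concentrated near the frequencies $\xi_j/\tau$. By (4.5), it is confined to $Z$. The following Poincaré inequality along rays limits how well both can hold at once. Let $L$ be the maximal length of a segment contained in $Z$.

**Lemma 4.3.** *Let $\psi$ be real and smooth, zero near $0$, and bounded together with its derivatives. Suppose that $w_n\rightharpoonup0$ in $L^2(\mathbb R^N)$, that $w_n\to0$ in $L^2(\mathbb R^N\setminus Z)$, and that $(\psi'(\Xi_0)-1)w_n\to0$. Then*
$$\limsup\|w_n\|\le\frac L\pi\limsup\tau^{-1}\|\psi(\Xi_0)w_n\|.$$

*Proof.* Fix $L<L''<L'$ and $\epsilon>0$, and put $p=\pi/L'$. Take a smooth function $\varrho\ge0$ with zero set $Z$, equal to $1$ near infinity. Its integral over any segment of length $L''$ is at least some $c>0$. For a unit vector $\theta$ and large $\lambda$, the smooth function
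$$t_\theta(X)=\int_0^\infty\exp\Big(-\lambda\int_0^t\varrho(X-r\theta)\,dr\Big)dt$$
satisfies $0<t_\theta\le L''/(1-e^{-\lambda c})<L'$ and $\partial_\theta t_\theta=1-\lambda\varrho\,t_\theta$. Choose $\phi_\theta\in C_c^\infty(\mathbb R^N)$ equal to $-p\cot(pt_\theta)$ near $Z$. Then $\partial_\theta\phi_\theta=p^2+\phi_\theta^2$ on $Z$.

Take a finite smooth partition $\sum\chi_j^2=1$ of the unit sphere and directions $\theta_j$ such that $\|\nabla\phi_{\theta_j}\|_\infty|\theta-\theta_j|\le\epsilon$ on $\operatorname{supp}\chi_j$. Put $D=-i\nabla$, $w^j=\chi_j(D/|D|)w_n$ and $\phi=\phi_{\theta_j}$. The commutator of $\chi_j(D/|D|)$ with a continuous compactly supported function is compact on $L^2$ [14]. Hence $w^j\to0$ outside every neighborhood of $Z$.

Let $\Psi=\tau^{-1}\psi(\Xi_0)$. The second derivatives of its symbol are $O(\tau)$. Taylor's formula in Fourier space therefore gives, in operator norm,
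$$i[\Psi,\phi]=\nabla\phi\cdot\frac D{|D|}\psi'(\Xi_0)+O(\tau).$$
Taking the quadratic form at $w^j$, we find
$$(p^2-\epsilon)\|w^j\|^2+\|\phi w^j\|^2\le2\|\phi w^j\|\,\|\Psi w^j\|+o(1).$$
So $(p^2-\epsilon)\|w^j\|^2\le\|\Psi w^j\|^2+o(1)$. Sum over $j$, then let $\epsilon\to0$ and $L'\downarrow L$. ∎

**Theorem 4.4 (Strong convergence and failure of the bang-bang property).** *Suppose that*
$$LH<2\sqrt3\,\pi\,(7K/H-6)^{-3/2}.\tag{4.7}$$
*Then all solutions of (1.2) as $T\to0$, and of (1.3) as $C_0\downarrow1$, converge to $V_*$ in $L^2(\Omega)$.*

*If (4.7) holds, or if $N=1$, then (1.2) has no bang-bang solution for small $T$, and (1.3) has none for $C_0$ near $1$.*

*Proof.* We work along a subsequence given by Lemma 4.2. Since $R$ and $m$ are superpositions of $\cos s\xi$ with $0\le s\le1$, Lemma 2.1 gives
$$R(\Xi_0)y^\flat\to0,\qquad m(\Xi_0)y^\flat\to0.\tag{4.8}$$

*Step 1.* Let $Q=P-sf$. By (4.2) and (2.6), $\Xi Q=\sin(s\Xi)(b-f)+o(\tau)$. The lower bound for $\nu$ gives $\|\min(\Xi,1)(b-f)\|\le2\tau\delta+o(\tau)$. Likewise $P_s-b=(\cos s\Xi-1)(b-f)+o(\tau)$, so
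$$\sup_s\|P_s-b\|\le4\tau\delta+o(\tau).\tag{4.9}$$

*Step 2.* Define $\mathcal R[F]=\cos(\Xi)F(1)-\int_0^1\cos(s\Xi)F_s\,ds$, and define $\mathcal R_0$ in the same way with $\Xi_0$. By (4.1), the derivative of $\cos(s\Xi)\rho_s+\sin(s\Xi)\Xi\rho$ is $\cos(s\Xi)VP_s$. The boundary conditions then give $\mathcal R[VP]=O(\tau^2)$. Also $\mathcal R[su]=R(\Xi)u=O(\tau^2)$.

For $F=VP-su$, both $F(1)$ and $F_s$ equal $y+o(1)$. So Lemma 2.1 and (4.5) yield $\mathcal R_0[F^\flat]=o(\tau)$. With $\overline V=(H+K)/2$ and $\tilde y=y+(V-\overline V)(b-f)=y+o(1)$, we have
$$F=s\tilde y+\overline VQ+(V-\overline V)(P-sb).$$
An integration by parts in $s$ and (4.9) give
$$\Big\|R(\Xi_0)\tilde y^\flat-\overline V\int_0^1\sin(s\Xi_0)\,\Xi_0Q^\flat\,ds\Big\|\le4(K-H)\tau\delta+o(\tau).\tag{4.10}$$
Here $\|\Xi_0Q^\flat\|\le\tau(a(Q)^{1/2}+C\|Q\|)$, and $\|Q\|\to0$.

*Step 3.* Multiply $\pm(2\nu)^{-1/2}$ by translates of a fixed bump function to obtain a smooth $g$ such that
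$$\operatorname{supp}g\subset\bigcup_j(\xi_j-1,\xi_j+1),\qquad g(\xi_j)=-\frac1{\sin\xi_j},\qquad g^2\nu\le\frac12,\qquad|g|\le1.1.$$
This is possible by (2.2) and the bound $2\nu(\xi)\ge1-1/(2\xi)$. Then $\psi=gR$ satisfies $\psi'(\xi_j)=1$ for every $j$. At any fixed distance from $\{\xi_j\}$, the function $|R|+|m|$ is bounded away from zero. So (4.8) gives $(\psi'(\Xi_0)-1)\tilde y^\flat\to0$.

Apply $g(\Xi_0)$ to (4.10), and use the Cauchy–Schwarz inequality in $s$ at each frequency. Lemma 4.3 and (4.6) give
$$\frac\pi LY\le\Big(\frac{\overline V}{\sqrt2}+4.4(K-H)\Big)\delta\le\frac{7K-6H}{\sqrt2}\,\delta\le\frac{(7K-6H)^{3/2}}{\sqrt{12H}}\,Y.$$
Under (4.7) this forces $Y=0$. Since $f>0$ and $V_n$ is bounded, $V_n\to V_*$ in $L^2$. As $Z_0\ne\emptyset$, the $V_n$ are eventually not bang-bang.

*Step 4.* Let $N=1$ and suppose all $V_n$ are bang-bang. Let $A_n(X)$ be the mean of $V_n$ over $[X-\tau,X+\tau]$. By d'Alembert's formula, $3m(\Xi_0)$ is convolution with a probability density $p_\tau$ on $[-\tau,\tau]$. So (4.8) implies that, in $L^2_{\rm loc}(Z_0)$,
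$$\tfrac12\big(V_n(\cdot+\tau)+V_n(\cdot-\tau)\big)-A_n\to0,\qquad p_\tau*V_n\to V_*.$$
With $\Sigma=\{H,\overline V,K\}$, it follows that $d_n=\operatorname{dist}(A_n,\Sigma)\to0$ in $L^2_{\rm loc}(Z_0)$. Since $A_n$ is $K/\tau$-Lipschitz, $\sup_{|t|\le\tau}d_n(\cdot+t)\to0$ locally in measure. Where this supremum is small, $A_n$ stays near a single point of $\Sigma$ throughout the window. Hence $\operatorname{dist}(p_\tau*A_n,\Sigma)\to0$ locally in measure.

But $p_\tau*A_n\to V_*$, because convolutions commute. So $V_*$ takes values in $\Sigma$ on $Z_0$, which contradicts $\mathcal AV_*=\mu_*>0$. ∎

### 4.3 Long segments

**Theorem 4.5 (Oscillation of finite-time optimizers).** *Suppose $Z_0$ contains a segment $\gamma$ such that, with respect to arc length,*
$$\int_\gamma V_*>2\sqrt3\,\pi.\tag{4.11}$$
*Let $V_n$ solve (1.2) with $T_n\to0$. Then no subsequence converges in $L^2(\Omega)$. More precisely, every subsequence has a further subsequence, an index $j$ and a constant $c>0$ such that*
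$$\liminf_n\Big\|\mathbf 1_{(\xi_j-\eta,\,\xi_j+\eta)}\big(\tfrac12T_n\mathcal A^{1/2}\big)\big[(V_n-V_*)f\big]\Big\|\ge c\qquad\text{for all }\eta>0.$$

*Proof.* It suffices to prove that $\liminf\|(1+\Xi)^{-1}y\|>0$. Indeed, every vague limit of the spectral measures of $\Xi$ at $y$ is then nonzero, and it is carried by $\{\xi_j\}$ because $m(\Xi)y\to0$.

Suppose instead that $(1+\Xi)^{-1}y\to0$ along a subsequence. Then $z\to0$, so Lemma 4.2 gives $\rho\to\rho_0$. We bound $k(V_n)$ from above and then construct a better damping.

*Step 1. An identity.* Write $m(\xi)=\frac13-\xi^2\tilde m(\xi)$. Then $\tilde m(0)=1/30$ and $|\tilde m|\le C(1+\xi)^{-2}$. Moreover, $\tilde m$ is a superposition of $\cos s\xi$ with $0\le s\le1$.

For $V=V_*+h\in\mathcal S$ and $v\in D(\mathcal A)$, put $\mathcal Q_V=q_V-\frac{\mu_*}3a$ and $Q=P_v-sf$. Expand the square, using $Vf=u+hf$ and $\int_0^1sP_v\,ds=m(\Xi)\mathcal Av$. We obtain
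$$\mathcal Q_V(v)=\frac13\int hf^2+2\iint shfQ+\iint VQ^2-\frac{\mu_*}3a(v-v_*)-2\tau^2\mu_*(f,\tilde m(\Xi)\mathcal Av).\tag{4.12}$$
By (2.9), the last term is $O(\tau^2)$ if $q_V(v)$ is bounded. It equals $-\tau^2\mu_*\|f\|^2/15+o(\tau^2)$ if $q_V(v-v_*)\to0$. We also record that
$$(k-\mu_*/3)\,a(v)=\mathcal Q_V(v)-\mathcal B(v).\tag{4.13}$$

*Step 2. The upper bound.* We round off the corners of $f$ outside $Z$. Let $\vartheta$ be smooth, with $\vartheta=0$ on $(-\infty,0]$ and $0<\vartheta(t)\le t$ for $t>0$. Require that $\vartheta(t)=e^{-1/t}$ for small $t>0$ and $\vartheta(t)=t$ for $t\ge1$. Put $\ell=\tau^{9/10}$ and
$$F_\tau(t)=1-\frac\ell H\vartheta\Big(\frac{H-t}\ell\Big)+\frac\ell K\vartheta\Big(\frac{t-K}\ell\Big),\qquad f_\tau=F_\tau(u),\qquad v=\mathcal A^{-1}f_\tau.$$
Since $\mathcal Au>0$, at each point of $\Omega$ some $\partial_iu$ or $\partial_i^2u$ is nonzero. By the one-variable sublevel estimate, the sets $\{|u-H|\le\ell\}$ and $\{|u-K|\le\ell\}$ have measure $O(\ell^{1/2})$. Hence $\|f_\tau-f\|^2=O(\ell^{5/2})=o(\tau^2)$. By (2.6), the third and fourth terms of (4.12) are $o(\tau^2)$.

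With $h=V_n-V_*$, the first two terms add up to
$$\frac13\int h(f_\tau^2-1)-2\tau^2(y,\tilde m(\Xi)\mathcal Af_\tau)+o(\tau^2),\tag{4.14}$$
because $\int h=0$. Now $f_\tau\ge0$, and $h\ge0$ where $f_\tau<1$, while $h\le0$ where $f_\tau>1$. With $\varpi=|f_\tau-1|+\tau^3$, the first term of (4.14) is therefore at most $-\frac13\int|h|\varpi+O(\tau^3)$.

Next, $\mathcal Af_\tau=g_1-g_2$, where $g_1=\mu_*F_\tau'(u)f$ and $g_2=F_\tau''(u)|\nabla u|_A^2$. The functions $g_1$ converge in $L^2$, so $(y,\tilde m(\Xi)g_1)\to0$. Testing (2.4) with $\min((u-t)_+,\ell)$ gives $\int_{\{t<u<t+\ell\}}|\nabla u|_A^2\le C\ell$, so $\|g_2\|_{L^1}\le C$. The choice of $\vartheta$ gives
$$|F_\tau^{(i)}|\le C\ell^{-i}|\log\tau|^{2i}\big(|F_\tau-1|+\tau^3\big),\qquad i=1,2.$$
The function $u$ is uniformly continuous on $\Omega$ and Lipschitz on $\{u\ge H/4\}$. Hence $\varpi$ has comparable values at points a distance $O(\tau)$ apart. The operator $\tilde m(\Xi)$ enlarges supports by at most $\tau$. Decomposing into cubes of side $\tau$, we see that it is uniformly bounded on $L^2(\varpi^{-1}dx)$. Thus
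$$2\tau^2|(y,\tilde m(\Xi)g_2)|\le\frac13\int|h|\varpi+C\tau^4\int\frac{g_2^2}\varpi\le\frac13\int|h|\varpi+C\tau^4\ell^{-2}|\log\tau|^4.$$
So (4.14) is at most $o(\tau^2)$.

Finally, $q_V(v-v_0)\to0$ by Lemma 4.2. Lemma 2.4 and $\rho\to\rho_0$ give
$$\mathcal B(v)\ge\mathcal B(v_0)+2\mathcal B(v_0,v-v_0)=\tau^2\iint V_*\rho_0^2+o(\tau^2).$$
From (4.13) we conclude that
$$\limsup\frac{a_*}{\tau^2}\Big(k(V_n)-\frac{\mu_*}3\Big)\le-c_*,\qquad c_*=\frac{\mu_*}{15}\|f\|^2+\iint V_*\rho_0^2.\tag{4.15}$$

*Step 3. An oscillating competitor.* Let $\theta$ be the direction of $\gamma$, and parametrize $\gamma$ by the integral of $V_*$. By (4.11), the first Dirichlet eigenvalue of the parameter interval is less than $1/12$. Multiplying an approximate eigenfunction by a thin transverse bump, we obtain $\phi\in C_c^\infty(Z_0)$ with
$$\int\frac{|\partial_\theta\phi|^2}{V_*}\,dX<\frac1{12}\int V_*\phi^2\,dX.\tag{4.16}$$
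For a small fixed $\epsilon>0$, now define $h$ and $h_1$ by
$$\mathcal Uh=\epsilon\,\phi\cos(\xi_1\theta\cdot X/\tau+c_\tau),\qquad\mathcal Uh_1=\epsilon\,\partial_\theta\phi\,\sin(\xi_1\theta\cdot X/\tau+c_\tau).$$
Choose the phase $c_\tau$ so that $\int h\,dx=0$. Then $W=V_*+h\in\mathcal S$, $hf=h$, and $W\ge(1-C_1\epsilon)V_*$.

Differentiation gives $(\Xi^2-\xi_1^2)h=2\xi_1\tau h_1+O(\tau^2)$ and $(\Xi^2-\xi_1^2)^2h=O(\tau^2)$. So for any bounded $F$ that is smooth near $\xi_1$,
$$F(\Xi)h=F(\xi_1)h+\tau F'(\xi_1)h_1+O(\tau^2).\tag{4.17}$$
In particular, by (2.2) and uniformly in $s$,
$$\Theta(s):=\frac1\tau\,\frac{\Xi\sin(s\Xi)\,m(\Xi)}{\nu(\Xi)}h=\frac{2\sin s\xi_1}{\xi_1\sin\xi_1}h_1+O(\tau).$$
Hence
$$\Theta\rightharpoonup0,\qquad\iint\frac{\Theta^2}{V_*}\to\frac{\epsilon^2}{\xi_1^2}\int\frac{|\partial_\theta\phi|^2}{V_*}\,dX.\tag{4.18}$$
Since $f=1$ near $\operatorname{supp}h$, finite propagation speed gives $(h,m(\Xi)f)=\frac13\int h=0$. Also $(m(\Xi)h,\mathcal Aw)=\tau\iint\Theta P_w$. For $v=v_*+\tau w$, identity (4.12) therefore becomes
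$$\tau^{-2}\mathcal Q_W(v)=2\iint\Theta P_w+\iint W(P_w+e_\tau)^2-\frac{\mu_*}3a(w)-2\mu_*(f,\tilde m(\Xi)\mathcal Av),\tag{4.19}$$
where $e_\tau=(P_{v_*}-sf)/\tau\to0$ by (2.6).

*Step 4. The worst data for $W$.* Let $\mu_2>\mu_*$ be the minimum of the quotient (1.4) for $V_*$ on $\{w:a(w,v_*)=0\}$. Take $\epsilon$ so small that $(1-C_1\epsilon)\mu_2>\mu_*$. By Lemma 3.1, for small $\tau$,
$$\mathcal Q_W(w)\ge c\,q_W(w)\qquad\text{whenever }a(w,v_*)=0.\tag{4.20}$$
From here on, $v_0$, $P$, $\rho$ and $\mathcal B$ refer to $W$ and an extremal solution for it. By (4.13), Lemma 2.4 and (4.19),
$$\mathcal Q_W(v_0)\le\mathcal Q_W(v_*)+\mathcal B(v_0)\le C\tau^2.$$
In view of (4.20), the $v_*$-component of $v_0$ stays away from zero. After a change of sign, $v_0=\lambda(v_*+\tau w)$ with $\lambda\ge c$ and $a(w,v_*)=0$. Now (4.19) and (4.20) give $c\,q_W(w)\le C(1+q_W(w)^{1/2})$. So $q_W(w)$ is bounded, $\lambda\to1$, and $P\to sf$ in $L^2((0,1)\times\Omega)$.

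By Lemma 3.1, along a subsequence $w\to\bar w$ and $P_w=s\mathcal A\bar w+Q'$ with $Q'\rightharpoonup0$. The contribution of $\bar w$ to the first three terms of (4.19) is nonnegative in the limit, by the choice of $\epsilon$. These terms are therefore at least
$$2\iint\Theta Q'+(1-C_1\epsilon)\iint V_*Q'^2+o(1).$$
Completing the square and using (4.18), we get
$$\liminf\tau^{-2}\mathcal Q_W(v_0)\ge-\frac{\mu_*}{15}\|f\|^2-\frac{\epsilon^2}{(1-C_1\epsilon)\xi_1^2}\int\frac{|\partial_\theta\phi|^2}{V_*}\,dX.\tag{4.21}$$

*Step 5. The gain.* Put $\zeta_1=\zeta(\cdot,\xi_1)$. By (2.10) and (4.17), $\rho=\rho_0+\zeta_1h+o(1)$. From (2.3),
$$\zeta_1=\frac1{\xi_1^2}\Big(1-\frac{\cos s\xi_1}{\cos\xi_1}\Big),\qquad\int_0^1\zeta_1^2\,ds=\frac1{2\xi_1^2},\qquad\int_0^1(s^2-1)\zeta_1\,ds=-\frac2{3\xi_1^2}.$$
Both $h$ and $h^3$ tend weakly to zero, and $u=V_*$ on $\operatorname{supp}h$. Hence
$$\iint W\rho^2=\iint V_*\rho_0^2-\frac1{6\xi_1^2}\int V_*h^2+o(1)\to\iint V_*\rho_0^2-\frac{\epsilon^2}{12\xi_1^2}\int V_*\phi^2\,dX.$$
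Combining this with (2.11), (4.13) and (4.21), we find
$$\liminf\frac{a_*}{\tau^2}\Big(k(W)-\frac{\mu_*}3\Big)\ge-c_*+\frac{\epsilon^2}{\xi_1^2}\int\Big(\frac{V_*\phi^2}{12}-\frac{|\partial_\theta\phi|^2}{(1-C_1\epsilon)V_*}\Big)dX.$$
For small $\epsilon$ the last integral is positive, by (4.16). Together with (4.15), this contradicts $k(V_n)\ge k(W)$. ∎

**Remark 4.6 (Both regimes occur).** Multiplying $(H,K,\beta)$ by $\lambda>0$ multiplies $V_*$ by $\lambda$ and leaves $Z$ and $Z_0$ unchanged. So on every domain, (4.7) holds for small $\lambda$ and (4.11) holds for large $\lambda$.

Condition (4.7) also holds for any fixed $H<K$ when $\beta$ is close to $H$. Indeed, $V_*\to H$ in $L^1$ as $\beta\downarrow H$. The elliptic estimates in Proposition 2.2 are uniform, so $u/\max u$ tends uniformly to the first eigenfunction $\phi_1$ of $\mathcal A$ with maximum $1$. It follows that $\max u\to H$ and that $Z$ shrinks into $\{\phi_1=1\}$. This set contains no segment: otherwise, by analyticity, $\phi_1$ would equal $1$ along a line up to $\partial\Omega$. Thus $L\to0$.

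**Remark 4.7 (The constant is optimal).** Let $N=1$, and take $\beta$ so close to $H$ that $\max u<K$. Since $x^\alpha u'$ is strictly decreasing, $Z$ is an interval of length $L$ with interior $Z_0$. So (4.11) holds as soon as $LH>2\sqrt3\,\pi$. We may take $K/H$ arbitrarily close to $1$, and then give $LH$ any positive value by scaling. Hence $2\sqrt3\,\pi$ cannot be replaced by a larger absolute constant in the convergence criterion (4.7), nor by a smaller one in (4.11).

## 5 Conclusion

When the damping must act at once, the optimal designs approach a truncated torsion profile. If the ray segments in its transition zone are short in the sense of (4.7), they approach it strongly and are not bang-bang. If one segment carries more than $2\sqrt3\,\pi$ of damping, the finite-time optimizers develop oscillations on the scale $T$.

Three questions remain open. The two criteria leave a gap when $K/H$ is fixed. Theorem 4.5 is proved for (1.2) only, and not for (1.3). For $N\ge2$, we do not know whether optimizers can be bang-bang when (4.7) fails.
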